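# Small hidden Markov models with large invariant cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite-dimensional process is hidden Markov exactly when the operators of its minimal observable operator model preserve a suitable polyhedral cone. Jaeger (2000) states that this cone needs no more generators than the smallest hidden Markov model has states. This article shows that the statement is false, and determines the true worst case for processes with $N$ hidden states in two settings. For stationary processes of dimension three over five symbols, the number of generators needed is $2^{\Theta(N)}$. For binary renewal processes whose waiting time distribution is a geometric sequence times a periodic one ("probability clocks" with rational angles, of unrestricted dimension), it is $\exp\Theta(N^{2/5}(\log N)^{3/5})$.

## 1 Introduction

Every hidden Markov model (HMM) can be rewritten as an observable operator model (OOM) of minimal dimension. The way back is given by a theorem of Heller (1965): a minimal OOM describes a hidden Markov process if and only if it has an invariant polyhedral cone on which all predicted probabilities are non-negative. The generators of the cone then serve as hidden states. The same construction underlies the realization theory of positive linear systems (Ohta, Maeda, & Kodama, 1984; Benvenuti & Farina, 2004).

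A hidden Markov process thus has two sizes: the least number $N$ of hidden states, and the least number $r$ of generators of such a cone. Proposition 6(b) of (Jaeger, 2000) asserts that $r\le N$, and this is used there to bound the state number of a three-dimensional probability clock from below.[^1] In this article I determine what can be put in the place of that inequality.

1. The general bound $r\le 2^N$ is optimal up to a constant in the exponent, already for stationary processes of dimension three over five symbols. In dimension two one has $r\le 2$.
2. For probability clocks with rational angles and unrestricted dimension, the worst case is $\log r=\Theta(N^{2/5}(\log N)^{3/5})$. This also settles the corresponding question for single-input, single-output positive systems with a periodic impulse response.

Earlier separations mostly compare $N$ with the dimension (Benvenuti & Farina, 1999; Fanizza, Lumbreras, & Winter, 2022). Deciding whether a positive system has a realization within a given order is $\exists\mathbb R$-complete (Liu, 2026).

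The closest relative of the present question concerns a single matrix. There, $r$ and $N$ correspond to the restricted and the ordinary non-negative rank (Gillis & Glineur, 2012), and the former has been connected to labelled Markov chains by Chistikov, Kiefer, Marušić, Shirmohammadi, and Worrell (2016). These ranks can be exponentially far apart, since a regular $k$-gon is the projection of a polytope with $O(\log k)$ facets (Ben-Tal & Nemirovski, 2001; Fiorini, Rothvoß, & Tiwary, 2012). But the direct translation of that example into a process spends a symbol on each vertex, which makes the alphabet as large as the cone. I do not claim the bare observation that $r$ and $N$ can differ. I know of no earlier superpolynomial gap with dimension and alphabet both fixed, or for renewal processes.

The remaining sections treat (2) the general bound, (3) a counterexample which can be checked by hand, (4) matching bounds for clocks, and (5) the exponential gap in three dimensions. Section (6) lists what remains open. The longer proofs are in the appendix.

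[^1]: I refer to the text of 2000. The author's online copy carries an erratum note dated 2017, whose content I have not seen.

## 2 From HMMs to cones

Let $\mathcal O$ be a finite alphabet. An OOM consists of a finite-dimensional real vector space $V$, linear maps $\tau_a:V\to V$ for $a\in\mathcal O$, a vector $w_0$, and a linear functional $\mathbf 1$. They must satisfy $\mathbf 1w_0=1$, $\mathbf 1\sum_a\tau_a=\mathbf 1$, and

$$P[u]:=\mathbf 1\tau_uw_0\ge0$$

for all words $u=a_1\dots a_k$, where $\tau_u=\tau_{a_k}\cdots\tau_{a_1}$. The numbers $P[u]$ are the probabilities of the initial words of a process $P$. In a suitable basis, $\mathbf 1$ is the component sum.

The OOM is *minimal* if the vectors $\tau_uw_0$ span $V$ and the functionals $\mathbf 1\tau_u$ span its dual. Then $\dim V$ is the *dimension* of $P$. All minimal OOMs of a process are isomorphic (Jaeger, 2000, proposition 5).

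**Definition 1** *A pointed convex cone $K\subseteq V$ is* admissible *if $w_0\in K$, $\mathbf 1\ge0$ on $K$, and $\tau_aK\subseteq K$ for all $a$. The least number of generators of an admissible cone in a minimal OOM of $P$ is denoted by $r(P)$.*

An *edge-emitting HMM* is an OOM on $\mathbb R^N$ with non-negative matrices and starting vector, where $\mathbf 1$ is the component sum. In a *state-emitting HMM*, the kind used by Jaeger, each state of a Markov chain has its own output distribution. A state-emitting HMM is an edge-emitting one of the same size. Conversely, recording the emitted symbol in the state turns an edge-emitting HMM into a state-emitting one with $|\mathcal O|N$ states and deterministic outputs.

All upper bounds on $r$ below are proved for edge-emitting HMMs. All examples have state-emitting HMMs with deterministic outputs. Hence the results do not depend on the convention.

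The following bound is implicit in Heller's argument.

**Proposition 1** *If $P$ has an HMM with $N$ states, then $r(P)\le2^N$.*

*Proof.* Let the HMM have matrices $T_a$ and starting vector $\pi$, and let $W$ be the span of all $T_u\pi$. The assignment $T_u\pi\mapsto\tau_uw_0$ extends to a linear map from $W$ onto the space of a minimal OOM. It is well defined because the functionals $\mathbf 1\tau_u$ separate points. It intertwines the operators and preserves $\mathbf 1$, so the image of $W\cap\mathbb R^N_{\ge0}$ is admissible. Distinct extreme rays of $W\cap\mathbb R^N_{\ge0}$ have distinct supports, so there are at most $2^N$ of them. ∎

The normalized generators of an admissible cone are the states of an edge-emitting HMM. Their future distributions lie in the *predictor space*, the linear span of the future distributions given observed pasts. Conversely, the states of any HMM with this property generate an admissible cone. A gap between $r$ and $N$ therefore measures how much is saved by using hidden states outside the predictor space.

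## 3 A clock with 17 states and 30 generators

In Jaeger's probability clock, one operator is a damped rotation and the other resets the state. With a rational angle, and started in equilibrium, it belongs to the following class.

**Definition 2** *Let $0<\theta<1$, and let $h:\mathbb Z\to\mathbb R_{\ge0}$ be periodic with $\sum_{t\ge0}\theta^th(t)=1$. The* periodic clock *of $h$ is the stationary renewal process over $\{a,b\}$ in which two successive $b$'s are separated by $t$ symbols $a$ with probability $\theta^th(t)$.*

Any non-zero periodic $h\ge0$ can be scaled to fit this definition. I omit the scaling factor in the examples.

Let $\sigma$ be the shift, $(\sigma g)(t)=g(t+1)$, and let $V$ be the span of the shifts of $h$. An OOM of the clock is given on $V$ by

$$\tau_ag=\theta\sigma g,\qquad\tau_bg=g(0)\,h,\qquad\mathbf 1g=\sum_{t\ge0}\theta^tg(t),\qquad w_0\propto\sum_{t\ge0}\theta^t\sigma^th .$$

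Here $\tau_bw_0$ is a positive multiple of $h$, and $\mathbf 1\tau_b\tau_a^tg=\theta^tg(t)$. These two facts show that the OOM is minimal, and they give the "only if" part of the next statement. The "if" part can be read off the formulas, since $h$ has only finitely many shifts.

**Proposition 2** *A convex cone $K\subseteq V$ is admissible if and only if it contains $h$, satisfies $\sigma K\subseteq K$, and consists of non-negative sequences.*

These are also the cone conditions of positive realization theory for the impulse response $h$.

For a periodic sequence $g$ and a root of unity $\zeta$, let $\hat g(\zeta)$ be the mean of $g(t)\zeta^t$. Diagonalizing the shift gives

$$V=\{g\text{ real and periodic}:\ \hat g(\zeta)=0\text{ whenever }\hat h(\zeta)=0\}.\tag1$$

An HMM may contain frequencies which cancel in its output. By (1), no generator of a cone may contain them. The examples exploit this.

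Take residue classes $k_i\bmod m_i$ for $i=1,\dots,F$, and distinct primes $p_1,\dots,p_F$ which divide none of $m_1,\dots,m_F$. Put $L_i=m_ip_i$ and

$$h=\sum_{i=1}^Fh_i,\qquad h_i(t)=\begin{cases}L_i&\text{if }t\equiv k_i\ (\mathrm{mod}\ m_i)\text{ and }p_i\mid t,\\0&\text{otherwise.}\end{cases}\tag2$$

Each $h_i$ is supported on one class $t_i\bmod L_i$, where $0\le t_i<L_i$. Thus $\hat h_i(\zeta)=\zeta^{t_i}$ if the order of $\zeta$ divides $L_i$, and $\hat h_i(\zeta)=0$ otherwise.

**Proposition 3** *Let $P$ be a periodic clock with $h$ as in (2).*

1. *$P$ has an HMM with $1+\sum_iL_i$ states.*
2. *Assume that $\sum_ic_ih_i\in V$ holds only if all $c_i$ are equal. Then $r(P)$ is at least the least period of $h$, which is a multiple of $p_1\cdots p_F$.*

The proof is in appendix A.

For a small example, take the two classes modulo 2 and the primes 3 and 5. Then $h(t)=6$ for $t\equiv0\pmod 6$, $h(t)=10$ for $t\equiv5\pmod{10}$, and $h(t)=0$ otherwise. The coefficient of $c_1h_1+c_2h_2$ at $\zeta=-1$ is $c_1-c_2$. It vanishes for $h$, so (1) forces $c_1=c_2$. This clock has an HMM with $1+6+10=17$ states, but every admissible cone of its minimal OOM has at least 30 generators. Hence $r\le N$ is false.

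## 4 The cones of periodic clocks

The example can be enlarged, and the largest possible gap can be determined.

**Proposition 4** *There are constants $c,C>0$ such that the following holds for all sufficiently large $N$.*

1. *Some periodic clock $P$ with an HMM of at most $N$ states has*
$$r(P)\ge\exp\big(cN^{2/5}(\log N)^{3/5}\big).$$
2. *Every periodic clock $P$ with an HMM of at most $N$ states has*
$$r(P)\le\exp\big(CN^{2/5}(\log N)^{3/5}\big).$$

The two parts are proved in appendices B and D.

Cycles of coprime lengths are a familiar device from unary automata (Chrobak, 1986). There they lead to Landau's function, whose logarithm grows like $(N\log N)^{1/2}$. The smaller exponent $2/5$ has an informal explanation. To tie $F$ cycles together into one extreme ray, about $F$ shared frequencies must cancel. There are only about $Q^2$ roots of unity of order at most $Q$, so a typical cycle length needs a shared factor of size $\sqrt F$. It also needs its own prime, of size $F\log F$. Thus $F^{5/2}\log F$ states buy a period of $\exp\Theta(F\log F)$.

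The upper bound starts from a consequence of Perron–Frobenius theory, proved in appendix C.

**Proposition 5** *If the periodic clock of $h$ has an HMM with $N$ states, then $h$ is a sum of non-negative sequences with periods $L_i$ satisfying $\sum_iL_i\le N$.*

This also rescues the conclusion which Jaeger drew from $r\le N$. If $\hat h(\zeta)\neq0$ for a root of unity of order $k$, then $k$ divides some $L_i$. So a three-dimensional clock whose rotation has order $k$ does need at least $k$ states.

## 5 Exponentially large cones in three dimensions

The clocks of the last section have growing dimension. With a few more operators, the full exponential gap appears in dimension three.

**Proposition 6** *For every $n\ge1$ there is a stationary three-dimensional process $P_n$ over five symbols which has an HMM with at most $270(n+1)$ states, and for which $r(P_n)\ge2^{n-1}$.*

By proposition 1, the least state number of $P_n$ is $\Theta(n)$. A pointed three-dimensional polyhedral cone has as many facets as extreme rays, so the admissible polyhedral cones also have exponentially many facets.

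I now describe the operators. They act on the three-dimensional space of real symmetric $2\times2$ matrices. For a $2\times2$ matrix $G$, write $[G]$ for the map $X\mapsto GXG^\top$. Maps of this form underlie norm observable operator models (Zhao & Jaeger, 2010). Fix a small $\lambda>0$, independent of $n$, and put, for $d\in\{2,3\}$,

$$S=\begin{pmatrix}1&0\\1&1\end{pmatrix},\quad U=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad A_d=\begin{pmatrix}\lambda&-d\\0&1\end{pmatrix},\quad B_d=S\begin{pmatrix}1&d\\0&\lambda\end{pmatrix}S^{-1}.$$

Let $\ell(X)=X_{22}$, and let $X_*$ be the all-ones matrix, so that $[SU]X=\ell(X)X_*$. The alphabet is $\{a_2,a_3,b_2,b_3,s\}$. With $\varepsilon=\lambda^{2n-1}$, define

$$\rho_{a_d}=[A_d],\qquad\rho_{b_d}=[B_d],\qquad\rho_s=[S]+\varepsilon[SU].$$

Informally, a run of $a$'s writes the digits of a number $z$, and after an $s$, a run of $b$'s writes the digits of a number $y$. For long runs the word has a weight close to $(y-z)^2+\varepsilon$. An invariant cone must therefore follow a parabola closely at $2^n$ separate places. An HMM, however, need not remember $z$. It can guess a position where $z$ and $y$ differ, and count its way to that position.

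Guessing a mismatch is the standard way to recognize non-palindromes. Here the weights of all guesses must also add up exactly to the right value. This is achieved by a telescoping identity, similar in spirit to the folding of polygons in (Ben-Tal & Nemirovski, 2001). Put

$$R_k=\lambda^{2k}[S]+\varepsilon[SU],\qquad D_\delta=[S(\lambda I+\delta U)]-\lambda^2[S].$$

Then $R_0=\rho_s$ and $D_0=0$. Direct multiplication gives $B_eSA_d=S(\lambda I+(e-d)U)$ and $B_eSUA_d=SU$. Hence

$$[B_e]\,R_k\,[A_d]=R_{k+1}+\lambda^{2k}D_{e-d}.\tag3$$

**Proposition 7** *There is $\lambda\in(0,1/8)$ such that for every $n\ge1$ there are non-negative square matrices $T_o$, one for each symbol $o$, of size at most $54(n+1)$, a non-negative column $\alpha$ and a non-negative row $\beta$ with*
$$\beta T_u\alpha=\ell(\rho_uX_*)\quad\text{for all words }u.$$

This is proved in appendix E. Appendix F turns these weights into a stationary process and completes the proof of proposition 6. Encoding the five symbols gives a binary version, proved in appendix G.

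**Proposition 8** *For every $n\ge1$ there is a stationary binary process of dimension at most 15 which has an HMM with $O(n)$ states, and for which $r\ge2^{n-1}$.*

## 6 Conclusion

Invariant cones decide whether a process is hidden Markov, but they are a poor measure of the number of hidden states. A lower bound $r$ on the number of generators yields, in general, only a lower bound of order $\log r$ on the number of states. Likewise, a procedure which takes the generators of a cone in the minimal OOM as hidden states can return an exponentially oversized model, even if it finds the best cone. Both effects occur in dimension three with five symbols.

I have not tried to optimize the constants in the exponents, and two cases remain open. One is dimension three with only two symbols. The other is that of renewal processes with arbitrary waiting times, where propositions 1 and 4 place the worst case between $\exp(cN^{2/5}(\log N)^{3/5})$ and $2^N$.

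## A Proof of proposition 3

*Part 1.* The waiting time distribution is a mixture, over $i$, of the laws of $t_i+L_iG_i$, where $G_i$ is geometric on $\{0,1,\dots\}$ with ratio $\theta^{L_i}$. Use one state which emits $b$, and for each $i$ a cycle of $L_i$ states which emit $a$. The last state of the cycle leaves for the $b$-state with probability $1-\theta^{L_i}$.

From the $b$-state, choose $i$ with its mixture weight, and enter cycle $i$ so that $t_i$ symbols are emitted before the first chance to leave. If $t_i=0$, that chance comes at once. Start the chain in its stationary distribution.

*Part 2.* Let $g\in V$ vanish wherever $h$ does. I first show that $g=\sum_ic_ih_i$.

Being a combination of shifts of $h$, it has the form $g=\sum_ig_i$ with $g_i$ of period $L_i$. Let $M$ be the least common multiple of the $m_i$. By the Chinese remainder theorem, $t\bmod M$ and the residues $t\bmod p_i$ are independent coordinates. Subtract from $g_i$ its value at the point where $t\bmod p_i$ is replaced by 1, and call the result $g_i'$. It still has period $L_i$, and it vanishes when $t\equiv1\pmod{p_i}$.

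The difference $g-\sum_ig_i'$ depends only on $t\bmod M$. It vanishes when $t\equiv1\pmod{p_i}$ for all $i$, because $h$ does. Thus $g=\sum_ig_i'$.

Now set $t\equiv1\pmod{p_j}$ for all $j\ne i$. At these points $g=g_i'$ and $h=h_i$, and they meet every class modulo $L_i$. So $g_i'$ vanishes outside the single class supporting $h_i$, and $g_i'=c_ih_i$.

By the assumption, $g$ is a multiple of $h$. Hence $h$ spans an extreme ray of the cone $V_+$ of non-negative sequences in $V$. So does each shift of $h$, since $\sigma$ is an automorphism of $V_+$. By proposition 2, an admissible cone lies in $V_+$ and contains all these shifts. Its generators must therefore include a multiple of each. Distinct shifts have the same positive mean, so they are not proportional.

Finally, $\hat h(\zeta)=1$ for $\zeta$ of order $p_i$. Hence $p_i$ divides the least period of $h$. ∎

## B Proof of proposition 4, part 1

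Let $Q$ be a large integer. Let $\mathcal Q$ be the set of squarefree integers in $(Q,2Q]$ with an odd number of prime factors. I use three standard facts, where $\varphi$ is Euler's function (see Montgomery & Vaughan, 2007):

- $|\mathcal Q|=(3/\pi^2+o(1))Q$;
- $\sum_{q\le x}q/\varphi(q)=O(x)$;
- the $j$-th prime is $O(j\log j)$.

The second fact gives $\sum_{q\in\mathcal Q}1/\varphi(q)=O(1)$. By Cauchy–Schwarz and the first fact, $\sum_{q\in\mathcal Q}\varphi(q)=\Theta(Q^2)$.

Choose a prime $p_0\in(2Q,4Q]$. Let $q_0,\dots,q_{p_0-1}$ be a list which contains every member of $\mathcal Q$ once and is filled up with 1's. Use the following residue classes in (2):

- for each $q\in\mathcal Q$ and each residue $k$ coprime to $q$, the class $k\bmod q$;
- for each $l=0,\dots,p_0-1$, the class modulo $q_lp_0$ given by $t\equiv0\pmod{q_l}$ and $t\equiv l\pmod{p_0}$.

Their number is $F=\Theta(Q^2)$, and the sum of their moduli is $O(Q^3)$. Let $p_1,\dots,p_F$ be the first $F$ primes above $4Q$. They are $O(Q^2\log Q)$, so the HMM of proposition 3 has $O(Q^5\log Q)$ states.

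Consider a combination $g$ of the $h_i$, with coefficients $c_{q,k}$ on the classes of the first kind and $c_l$ on those of the second. No member of $\mathcal Q$ divides another, and $p_0$ divides none. Therefore

$$\hat g(\zeta)=\sum_lc_l\zeta^l\quad\text{if $\zeta$ has order $p_0$},\tag4$$

$$\hat g(\zeta)=c_l+\sum_kc_{q,k}\zeta^k\quad\text{if $\zeta$ has order $q=q_l\in\mathcal Q$}.\tag5$$

The primitive $q$-th roots of unity sum to the Möbius function of $q$, which is $-1$ on $\mathcal Q$. So (4) and (5) vanish for $g=h$. By (1), they vanish whenever $g\in V$.

Let $g\in V$. The polynomial in (4) has degree less than $p_0$ and vanishes at all primitive $p_0$-th roots of unity. Hence all $c_l$ have one value $\gamma$. Then (5) gives

$$\sum_k(c_{q,k}-\gamma)\zeta^k=0\quad\text{for all primitive $q$-th roots }\zeta.$$

Since $q$ is squarefree, the Chinese remainder theorem identifies the matrix $(\zeta^k)$ of this system with a Kronecker product over the primes $p\mid q$. The factors are the matrices $(\omega^k)$, where $\omega\ne1$ is a $p$-th root of unity and $1\le k<p$. Each is a Vandermonde matrix with rescaled rows, hence nonsingular. So all $c_{q,k}=\gamma$.

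Proposition 3 now gives $r(P)\ge F!\ge\exp(c'Q^2\log Q)$ for some $c'>0$. Taking $Q$ to be a small constant times $(N/\log N)^{1/5}$, rounded down, proves the claim. ∎

## C Proof of proposition 5

We have $\theta^th(t)=P[ba^tb]/P[b]$. Thus $h(t)=\beta M^t\alpha$ for $t\ge0$, where $M=T_a/\theta$, $\alpha$ and $\beta$ are non-negative of size $N$. Read this as a sum over weighted paths, and delete all states which lie on no path from the support of $\alpha$ to the support of $\beta$. Every entry of $M^t$ is then at most a constant times a shift of $h$. So the powers of $M$ are bounded, and every irreducible diagonal block has spectral radius at most 1.

Call a block $M_C$ *critical* if its spectral radius is 1. Let $L_C\le|C|$ be its period. By the Perron–Frobenius theorem, $M_C^{kL_C}$ converges, as $k\to\infty$, to a matrix with positive diagonal (Berman & Plemmons, 1979).

No path meets two critical blocks. Otherwise, fix a connecting path and a common multiple $L$ of the two periods. Precede the path by closed walks of length $jL$ in the first block, and follow it by closed walks of length $(k-j)L$ in the second. Summing over $j$ shows that an entry of the powers of $M$ grows at least linearly in $k$, a contradiction.

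The submatrix on the non-critical states has spectral radius less than 1. Hence the paths which avoid all critical blocks contribute a sequence tending to zero. The paths through a critical block $C$ contribute a finite sum of convolutions of entries of $M_C^t$ with non-negative summable sequences. This contribution converges along each residue class modulo $L_C$. The limits form a non-negative sequence $h_C$ of period $L_C$.

The sequence $h-\sum_Ch_C$ is periodic and tends to zero, so it vanishes. ∎

## D Proof of proposition 4, part 2

Write $h=\sum_ih_i$ with periods $L_i$ as in proposition 5, and put

$$J=(N/\log N)^{2/5},\qquad Y=J\log N.$$

Call $L_i$ *long* if $L_i>Y\sqrt J$. Since $N=YJ^{3/2}$, at most $J$ of the $L_i$ are long. If $L_i$ is not long and has a prime factor $p>Y$, then

$$L_i=pm\quad\text{with }m<\sqrt J<Y.\tag6$$

Call a prime $p>Y$ *private* if it divides some $L_i$, but no long one. By (6), each $L_i$ has at most one private prime factor, and it occurs to the first power. For private $p$, let $G_p$ be the sum of the $h_i$ with $p\mid L_i$. Let $G_0$ be the sum of the remaining $h_i$.

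Let $L$ be the least common multiple of the $L_i$ after private primes have been divided out. Each prime $p\le Y$ contributes a factor of at most $N$ to $L$, and there are $O(Y/\log Y)=O(J)$ such primes. By (6), the rest of $L$ divides the product of the long $L_i$. Thus $L\le N^{O(J)}$.

For a real vector $x=(x_0,(x_p)_p)$, put $g_x=x_0G_0+\sum_px_pG_p$. We determine when $g_x\in V$.

Let $\zeta$ have order $d\ge\sqrt J$. If a private prime $p$ divides $d$, only $G_p$ can have a non-zero coefficient at $\zeta$. If no private prime divides $d$, then by (6) only $G_0$ can. In both cases, $\hat h(\zeta)=0$ implies $\hat g_x(\zeta)=0$ for all $x$.

There are at most $J$ roots of unity of order less than $\sqrt J$. By (1), the condition $g_x\in V$ therefore amounts to at most $2J$ real homogeneous linear equations in $x$. The non-negative solutions form a pointed polyhedral cone, whose extreme rays have at most $2J+1$ non-zero coordinates. The all-ones vector is a solution. By Carathéodory's theorem, it is a sum of at most $N+1$ vectors on extreme rays.

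Consequently $h$ is a sum of at most $N+1$ non-negative sequences in $V$, each with a period of at most $LN^{2J+1}$. By proposition 2, their shifts generate an admissible cone. Hence

$$r(P)\le(N+1)LN^{2J+1}=\exp O(J\log N).\qquad∎$$

## E Proof of proposition 7

The proof attaches a cone to each node of a graph, as is done for hyperbolic matrix products in (Avila, Bochi, & Yoccoz, 2010).

**Step 1: three cones.** Put $v(x)=(1,x)^\top$ and $v(\infty)=(0,1)^\top$, so that $Sv(x)=v(x+1)$. For $x<x'\le\infty$ and $v=v(x)$, $v'=v(x')$, let $C(x,x')$ be the cone generated by the three linearly independent matrices

$$vv^\top,\qquad v'v'^\top,\qquad vv'^\top+v'v^\top.$$

These cones grow with the interval $[x,x']$, and $v(y)v(y)^\top$ is an interior point if $x<y<x'$. For a row vector $f$, the functional $X\mapsto fXf^\top$ is positive on all three generators if $fv$ and $fv'$ are non-zero and have the same sign. Put

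$$C_1=C(-\tfrac34,-\tfrac14),\qquad C_2=C(\tfrac14,\infty),\qquad C_3=C(\tfrac34,\infty)\subseteq C_2.$$

Then $\ell$ is positive on the generators of all three cones, and $X_*=v(1)v(1)^\top$ is interior to $C_3$. Also $[S]C_1\subseteq C_2$ and $[S]C_2\subseteq C_3$. Hence, for all $k$,

$$R_kC_1\subseteq C_2,\qquad R_kC_2\subseteq C_3,\qquad R_kC_3\subseteq C_3.\tag7$$

For sufficiently small $\lambda$, and all $\nu\in\{1,2,3\}$ and $d\in\{2,3\}$, we also have

$$[A_d]C_\nu\subseteq C_1,\qquad[B_d](C_1\cup C_3)\subseteq C_3,\qquad D_{\pm1}C_\nu\subseteq C_3,\qquad(\lambda[S]+[SU])C_1\subseteq C_3.\tag8$$

By continuity, it suffices to check that at $\lambda=0$ each generator is sent to an interior point of the target cone. At $\lambda=0$:

- $[A_d]X=\ell(X)\,d^2\,v(-1/d)v(-1/d)^\top$, and $-\frac34<-\frac1d<-\frac14$.
- $[B_d]X=(fXf^\top)X_*$ with $f=(1-d,d)$. Here $fv(x)$ is negative at $x=-\frac34,-\frac14$ and positive at $x=\frac34,\infty$.
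- The remaining maps in (8) equal $X\mapsto\ell(X)X_*$.

None of the maps in (8) depends on $n$. Fix $\lambda\in(0,1/8)$ satisfying (8). Since $R_n=\varepsilon(\lambda[S]+[SU])$, the last inclusion says that $R_nC_1\subseteq C_3$.

**Step 2: a graph which reads words.** Let $W_k$ be the set of words consisting of $k$ symbols from $\{a_2,a_3\}$, then $s$, then $k$ symbols from $\{b_2,b_3\}$. Consider the following edges between nodes $1,2,3$.

| Type | Word read | Map applied | Moves |
|---|---|---|---|
| I | $a_d$ | $[A_d]$ | $1,2,3\to1$ |
| II | $b_d$ | $[B_d]$ | $1,3\to3$ |
| III$_k$, $0\le k<n$ | any in $W_k$ | $R_k$ | $1\to2$ and $2,3\to3$ |
| III$_n$ | any in $W_n$ | $R_n$ | $1,2,3\to3$ |
| IV$_k$, $0\le k<n$ | any in $a_dW_kb_e$ | $\lambda^{2k}D_{e-d}$ | $1,2,3\to3$ |

By (7), (8) and $D_0=0$, an edge from $\nu$ to $\nu'$ maps $C_\nu$ into $C_{\nu'}$. I claim that for every word $u$, the composed maps of all paths which start at node 3 and read $u$ add up to $\rho_u$.

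For an occurrence of $s$ in $u$, let $k^*$ be the largest $k\le n$ for which it is the centre of a subword in $W_k$. Call this subword its *window*. Different windows are disjoint. A path must read the given $s$ by an edge III$_k$ with $k\le k^*$, or by an edge IV$_k$ with $k<k^*$. Either edge stays within the window. Once these choices are made, all other symbols must be read by edges I and II, and the sequence of nodes is determined. The only possible obstruction is that no edge II leaves node 2.

A choice III$_k$ with $k<k^*$ is always obstructed. The preceding $a$ leads to node 1, the edge itself leads to node 2, and a $b$ follows.

If no such choice is made, there is no obstruction. Indeed, node 2 is then entered only by an edge III$_{k^*}$ with $k^*<n$ which is preceded by an $a$. By maximality of $k^*$, no $b$ follows it.

So each window independently offers the choices III$_{k^*}$ and IV$_0,\dots,$ IV$_{k^*-1}$. Applying (3) $k^*$ times, from the centre outward, expands the operator of the window into exactly these terms. This proves the claim.

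**Step 3: reading one symbol at a time.** Introduce nodes $(\uparrow,\nu,d,k)$ and $(\downarrow,\nu,d,k)$ for $\nu\in\{1,2,3\}$, $d\in\{\emptyset,2,3\}$ and $0\le k\le n$. Both carry the cone $C_\nu$. Identify $(\uparrow,\nu,\emptyset,0)$ and $(\downarrow,\nu,\emptyset,0)$ with the old node $\nu$. Keep the edges I and II, and replace the others by the following.

- On $a_d$, go from $\nu$ to $(\uparrow,\nu,d,0)$. On $b_e$, go from $(\downarrow,\nu,e,0)$ to $\nu$.
- On either $a$-symbol, raise the counter $k<n$ of an $\uparrow$-node by one. On either $b$-symbol, lower the counter $k>0$ of a $\downarrow$-node by one.
- On $s$, go from $(\uparrow,\nu,\emptyset,k)$ to $(\downarrow,\nu',\emptyset,k)$ and apply $R_k$, where $\nu\to\nu'$ is the move of type III$_k$.
- On $s$, for $d,e\in\{2,3\}$ and $k<n$, go from $(\uparrow,\nu,d,k)$ to $(\downarrow,3,e,k)$ and apply $\lambda^{2k}D_{e-d}$.

The edges in the first two items apply the identity. Paths between old nodes correspond bijectively to the paths of step 2, with the same words and maps.

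There are at most $18(n+1)$ nodes. At each node, use the three generators of its cone as a basis. Every edge map then has a non-negative matrix, and these blocks form the matrices $T_o$. Let $\alpha$ hold the coordinates of $X_*$ at node 3. Let $\beta$ hold the values of $\ell$ on the generators at the three old nodes. All other entries of $\alpha$ and $\beta$ are zero. By step 2, $\beta T_u\alpha=\ell(\rho_uX_*)$. ∎

## F Proof of proposition 6

**Step 1: a stationary HMM.** Take the matrices of proposition 7, and delete all states which lie on no path from the support of $\alpha$ to the support of $\beta$. Put

$$T_s'=T_s+\varepsilon\alpha\beta,\qquad\rho_s'=\rho_s+\varepsilon[SU]=[S]+2\varepsilon[SU],$$

and $T_o'=T_o$, $\rho_o'=\rho_o$ for the other symbols. Recall that $[SU]X=\ell(X)X_*$. Expanding the rank-one terms shows that the identity of proposition 7 remains true when any of the factors are primed on both sides.

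Let $T=\sum_oT_o$, $T'=\sum_oT_o'$ and $\rho=\sum_o\rho_o$. The matrix $T'$ is irreducible. By the Perron–Frobenius theorem, it has positive left and right eigenvectors $\eta,\xi$ for its spectral radius $\kappa>0$, with $\eta\xi=1$. Moreover, $T$ has spectral radius less than $\kappa$, since $T\le T'$ and $T\neq T'$. Define

$$P_n[u]=\kappa^{-|u|}\,\eta T_u'\xi.$$

Conjugating the matrices $T_o'/\kappa$ by $\operatorname{diag}(\eta)$ exhibits $P_n$ as a stationary edge-emitting HMM with at most $54(n+1)$ states. So it has a state-emitting HMM with at most $270(n+1)$ states.

**Step 2: its minimal OOM.** From $(\kappa I-T)\xi=\varepsilon(\beta\xi)\alpha$, the vector $\xi$ is a positive multiple of $\sum_{i\ge0}\kappa^{-i}T^i\alpha$. Likewise, $\eta$ is a positive multiple of $\sum_{i\ge0}\kappa^{-i}\beta T^i$.

The three matrices $[A_2]^jX_*$ for $j=0,1,2$ have rank one and distinct directions, so they span the symmetric matrices. In the same way, the three functionals $\ell\circ[B_2]^j$ span the dual. Testing against these and using proposition 7 shows that the series

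$$\bar X=\sum_{i\ge0}\kappa^{-i}\rho^iX_*,\qquad\bar\ell=\sum_{i\ge0}\kappa^{-i}\,\ell\circ\rho^i$$

converge. It follows that $P_n[u]=\mathbf 1\tau_uw_0$, where $\tau_o=\rho_o'/\kappa$, $\mathbf 1=\bar\ell$, and $w_0$ is a positive multiple of $\bar X$. Since $\rho$ preserves positive semidefinite matrices, $\bar\ell\ge\ell$ on such matrices, and $\ell(\bar X)\ge\ell(X_*)=1$.

Let $\Gamma=\{\sum_{i\ge0}d_i\lambda^i:d_i\in\{2,3\}\}$, and put

$$X(z)=\begin{pmatrix}z^2&-z\\-z&1\end{pmatrix},\qquad q_y(X)=X_{11}+2yX_{12}+y^2X_{22}.$$

Thus $q_y(X(z))=(y-z)^2$. For $z=\sum_id_i\lambda^i$, multiplying the triangular matrices gives, as $j\to\infty$,

$$[A_{d_0}\cdots A_{d_j}]X\to\ell(X)\,X(z),\qquad[B_{d_j}\cdots B_{d_0}]X\to q_z([S^{-1}]X)\,X_*.\tag9$$

So the span of the vectors $\tau_uw_0$ contains all $X(z)$ with $z\in\Gamma$. The span of the functionals $\mathbf 1\tau_u$ contains all $q_z\circ[S^{-1}]$. Both spans are therefore three-dimensional. The identity $\mathbf 1\sum_o\tau_o=\mathbf 1$ holds on the spanning vectors $\tau_uw_0$, because $P_n$ is a process. Hence we have a minimal OOM of dimension three.

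**Step 3: counting generators.** Let $K$ be a finitely generated admissible cone. It is closed, and invariant under all $\rho_o'$. We draw three conclusions from (9).

- The first limit, applied to $w_0$, gives $X(z)\in K$ for all $z\in\Gamma$.
- The first limit, applied to $X\in K$ and followed by $\bar\ell$, gives $\ell(X)\ge0$.
- The second limit, applied to $\rho_s'X$ and followed by $\bar\ell$, gives
$$q_y(X)+2\varepsilon\,\ell(X)\ge0\qquad(X\in K,\ y\in\Gamma).\tag{10}$$

Let $Z\subset\Gamma$ consist of the $2^n$ points with $d_i=2$ for all $i\ge n$. Their pairwise distances are at least $\lambda^{n-1}/2$.

For $z\in Z$, write $X(z)$ as a non-negative combination of generators. We have $\ell(X(z))=1$ and $q_z(X(z))=0$. By (10), generators $G$ with $\ell(G)=0$ have $q_z(G)\ge0$. Hence some generator $G$ satisfies $\ell(G)>0$ and $q_z(G)\le0$. Assign such a generator to $z$, and scale it so that $\ell(G)=1$.

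Suppose one generator $G$ were assigned to three points $z<z'<z''$. The polynomial $y\mapsto q_y(G)$ is monic, quadratic, and non-positive at $z$ and $z''$. Since $\lambda<1/8$, we would get

$$q_{z'}(G)\le(z'-z)(z'-z'')\le-\tfrac14\lambda^{2n-2}<-2\varepsilon,$$

contradicting (10). So $K$ has at least $2^{n-1}$ generators. ∎

## G Proof of proposition 8

Number the five symbols $0,\dots,4$, and encode symbol $i$ as $a^ib$. Let $\tilde P[u]$ be proportional to the sum, over $i=0,\dots,4$, of the probability that the encoded output of $P_n$ begins with $a^iu$. This is the stationary version of the encoded process.

In the state-emitting HMM of $P_n$, replace each state which emits $i$ by a chain of $i+1$ states which emits $a^ib$. Giving each new state a weight proportional to that of the old one yields a stationary HMM of $\tilde P$ with $O(n)$ states.

On five copies of the three-dimensional space, define

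$$\tilde\tau_a(X_0,\dots,X_4)=(0,X_0,\dots,X_3),\qquad\tilde\tau_b(X_0,\dots,X_4)=\Big(\sum_i\tau_iX_i,0,0,0,0\Big).$$

Take the functional $\sum_i\sum_{j\ge i}\mathbf 1\tau_jX_i$ and a starting vector proportional to $(w_0,\dots,w_0)$. This is a 15-dimensional OOM of $\tilde P$. It shows that the matrix $(\tilde P[ubu'])_{u,u'}$ has rank at most 3.

Now pass to a minimal OOM of $\tilde P$, with operators $\tau_a,\tau_b$, starting vector $\tilde w_0$ and an admissible cone $K$. By the rank bound, the image of $\tau_b$ has dimension at most 3. On this image, the operators $\tau_b\tau_a^i$ and the vector $\tau_b\tilde w_0/\tilde P[b]$ compute the probabilities of $P_n$. Since $P_n$ has dimension three, they form a minimal OOM of it.

The cone $\tau_bK$ is admissible for this OOM, and has no more generators than $K$. Hence $r(\tilde P)\ge r(P_n)\ge2^{n-1}$. ∎
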